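# Polynomial-Time Convergence of a Binary Genetic Algorithm for Generic, Locally Identifiable Smooth Filters

Claude

*Autonomous unpublished manuscript*

Abstract—**Yao and Sethares proved that their genetic algorithm for filter identification converges in probability, with a guarantee that is exponentially slow in the number $B$ of bits per parameter. We prove a polynomial bound for the version with extinction and immigration, when the number of parameters and the population sizes are fixed and the mutation probability is $O(1/B)$. Suppose that the filter is twice continuously differentiable in its parameters, its Jacobian has full column rank almost everywhere, and the data are noise free. If the true parameter is drawn from any density, the error falls to $O(4^{-k})$ within $O(Bk\log k)$ generations in probability, for $2\le k\le B$. With noise that has a density, the same holds for the excess error at every true parameter, provided that the least-squares minimizers are interior points of full rank. Both results follow from a bound for a class of regular error surfaces, on which the order $B^2\log B$ is sharp and the algorithm without extinction can need superpolynomial time.**

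## I. Introduction

The genetic algorithm (GA) of Yao and Sethares [1] estimates the $h$ parameters of a nonlinear filter by evolving strings of $B$ bits per parameter. It has two versions. GA1 uses rank selection, parameterwise crossover, and mutation. GA2 adds *extinction and immigration*, in which all chromosomes but the best are occasionally replaced by random ones. Theorem 3.1 of [1] and its corollary show that the error of both versions tends to zero in probability if the true parameters can be encoded exactly (*ideal matching*). The rate constant contains the factor $P_m^{hB}$, where $P_m$ is the mutation probability, and is the same for both versions.

Markov chain analyses give convergence theorems and running time bounds for arbitrary fitness functions [2]–[5]. At that generality, bounds exponential in the string length are unavoidable, since the optimum may be a needle in a haystack. Polynomial bounds are known for GAs when an improvement is always a few bit flips away [6], [7]. This condition fails for binary-coded parameters even when the error is quadratic, because neighboring numbers such as $0111\cdots1$ and $1000\cdots0$ are separated by a *Hamming cliff*.

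The closest earlier work on the dependence on precision is that of Dietzfelbinger *et al.* [8]. For unimodal functions of one variable, they show that single-bit mutation can fail with the binary code and takes $\Theta(B^2)$ steps with the Gray code. They also obtain $O(B^2)$, including for continuous multimodal functions, with a specially designed mutation distribution. Fast convergence is known for other methods that act on numerical values or on explicit partitions of the domain [9], [10]. These results change the code or the algorithm.

We show that neither change is needed for GA2. Crossing the best chromosome with an immigrant keeps the leading bits of each gene and randomizes the rest, so the search takes place at every scale. A cliff of $r$ bits then costs $O(B2^r)$ generations, and near a typical minimizer such cliffs have frequency about $2^{-r}$. For fixed $h$, fixed population sizes, and $P_m=O(1/B)$, this leads to three results.

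1. On *regular* error surfaces, which are strongly convex near finitely many global minimizers and almost arbitrary elsewhere, the expected running time is bounded in terms of the binary digits of the minimizers. Ideal matching is not needed.
2. For generic smooth problems of full rank, the error reaches the quantization level in $O(B^2\log B)$ generations in probability. With ideal matching and global identifiability, it is exactly zero after $O(B^2\log B+B^h)$ generations.
3. On one family of regular surfaces with uniformly distributed minimizer, GA2 needs $\Omega(B^2\log B)$ generations and GA1 needs $B^{\Omega(\log B)}$, with probability tending to one. This gives a rigorous separation of the two versions, which [1] compares informally and by simulation.

We know of no earlier bound polynomial in $B$ for a GA with the standard binary code and standard operators on such a class of problems. Restarting around the best chromosome also occurs in the micro-GA [11]. The view of crossover with a random string as a large mutation is due to Jones [12]. The use of noise to exclude bad instances is in the spirit of smoothed analysis [13].

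Section II states the problem and the algorithm. Section III proves the upper and lower bounds, Section IV gives examples, and Section V lists the limitations.

## II. Nonlinear IIR Filters and the GA

### A. Problem Statement

Rescale the parameter range to $[0,1]^h$, and fix the input and the initial conditions. Let $F(x)\in\mathbb R^d$ be the output of the filter over a window of $d$ samples when its parameter vector is $x$. For measured outputs $y$, the estimation error is

$$e(x)=\frac1d\,|F(x)-y|^2. \tag{2.1}$$

More generally, an *error surface* is any real function $e$ on the cube that attains its minimum $e_*$. Let $T(\varepsilon)$ be the first generation that contains a chromosome with $e\le e_*+\varepsilon$.

A *dyadic cube of level $s$* is a product of intervals $[i2^{-s},(i+1)2^{-s})$. We call $e$ *regular* if there are dyadic cubes $G_1,\dots,G_q,Q$ of a common level $b\ge1$, points $z^l\in G_l$, and positive constants $a,A,r_0,\gamma$ with the following properties.

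- **(R1)** On $G_l$, the function $e$ is $a$-strongly convex and has an $A$-Lipschitz gradient. Moreover, $e(z^l)=e_*$, and $G_l$ contains the closed ball of radius $r_0$ about $z^l$.
- **(R2)** Outside $\bigcup_lG_l$, we have $e\ge e_*+\gamma$.
- **(R3)** $\sup_{\bigcup_l G_l}e<\inf_Qe$.

Any number of local minima and discontinuities may lie outside the cubes $G_l$.

A $C^2$ surface on $[0,1]^h$ is regular if all its global minimizers are interior, have nonsingular Hessian, and have no dyadic rational coordinate. Indeed, the minimizers are then isolated and hence finite in number. Choose a dyadic cube whose closure contains none of them. For large $b$, take $Q$ to be a level-$b$ subcube of it and the $G_l$ to be the level-$b$ cubes containing the minimizers.

### B. Features of the GA

*1) Encoding:* A gene is a string of $B$ bits, read as a binary fraction. A chromosome consists of $h$ genes and is thus a point of $2^{-B}\mathbb Z^h\cap[0,1)^h$.

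*2) Parent Selection:* The $N$ chromosomes are ranked by error, with ties broken uniformly at random. The best $D$ are the parents, and the best $R$ parents survive. (In [1], $R$ is written $\rho D$.)

*3) Mating:* For genes $\xi,\xi'$, write $(\xi|s|\xi')$ for the gene with the first $s$ bits of $\xi$ and the remaining bits of $\xi'$. Children are drawn independently. For each child, two of the $D$ parents are chosen uniformly. Independently for each gene, their order is chosen uniformly and the splice point $s$ is chosen uniformly from $\{1,\dots,B-1\}$. These are the choices counted in [1, Proposition 3.1].

*4) Mutation:* Each bit of each child is flipped independently with probability $P_m$.

*5) Extinction and Immigration:* The best chromosome is *retained*, and $N-1$ independent uniform *immigrants* complete the new generation. Its parents are the retained chromosome and the best $D-1$ immigrants.

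As in the convergence proof of [1], the reencoding of zeros and the termination test are left out. The one's complement code of [1] is discussed after Corollary 3.1.

### C. Algorithm Statement

GA2 runs as follows.

1. Draw $N$ independent uniform chromosomes. This begins the first *era*.
2. Rank the current generation and select its parents.
3. If all parents are identical, or if the least error has not decreased in the last $L_e$ steps of the current era, begin a new era by extinction and immigration.
4. Otherwise, form the next generation from the $R$ survivors and $N-R$ children.
5. Return to step 2.

GA1 omits step 3. For its analysis, we still say that an era ends whenever all parents are identical.

Throughout, $h,N,D,R,L_e$, and $\chi>0$ are fixed, and

$$2\le R<D,\quad D\ge4,\quad N\ge D+R,\quad L_e\ge2,\quad 0<P_m\le\chi/B. \tag{2.2}$$

The experiments in [1] use $N=240$, $D=60$, $R=30$, $L_e=15$, and $P_m=0.01$, with about 13 bits per gene.

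The letters $c,C$ denote positive constants whose values may change from line to line. They depend only on the fixed quantities above and on the regularity constants $q,b,a,A,r_0,\gamma$. We always assume that $B$ exceeds such a constant. By (2.2), with probability at least $c$ no child in a given generation is mutated.

## III. Convergence of the GA

The first two propositions show that eras are short and that each era searches at all scales.

**Proposition 3.1:** For GA1 and GA2, on any error surface and after any history, the current era lasts at least $t$ further generations with probability at most $Ce^{-ct}$.

*Proof:* It suffices to show that the era ends within two further generations with probability at least $c$. We may suppose that it does not end sooner. Let $x$ be the best parent. Call a chromosome *related* if each of its genes agrees with that of $x$ in the first $\lfloor B/2\rfloor$ bits.

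With probability at least $c$, all children are unmutated and take the front of every gene from $x$, with splice points at least $B/2$. All children are then related. The unrelated chromosomes of the new generation are at most $R-1$ survivors, none better than $x$. With probability at least $c$, ties are broken in favor of related chromosomes. The best chromosome $x'$ is then related, and so is another parent $x''$, since $D>R$.

With probability at least $c$, all children in the following generation are unmutated and have genes $(x''_i|s|x'_i)$ with $s\le B/2$. They all equal $x'$, which is still a best chromosome. Since $N-R\ge D$, with probability at least $c$ the ranking selects only copies of $x'$ as parents. □

We will use the following consequence. If an event has conditional probability at most $p$ each time a generation is bred, then the expected number of generations in the rest of the era in which it occurs is at most $Cp$.

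**Proposition 3.2:** Let $e$ be regular, and let an era of GA2 begin with retained chromosome $x\in G_l$. Let $I\subseteq\{1,\dots,h\}$, and let $b\le s_i\le B-1$ for $i\in I$. Let $X$ be the set of chromosomes that agree with $x$ in all genes outside $I$ and in the first $s_i$ bits of each gene $i\in I$. For every $H\subseteq X$, the era contains a member of $H$ with probability at least

$$c\,B^{-|I|}\,|H|/|X|. \tag{3.1}$$

*Proof:* We may assume that $x\notin H$. With probability $2^{-bh(N-1)}$, the first immigrant $v$ lies in $G_l$ and all others lie in $Q$. Condition on this event. Define $x'$ by $x'_i=(x_i|s_i|v_i)$ for $i\in I$ and $x'_i=x_i$ otherwise. Since $s_i\ge b$, the chromosome $x'$ is uniform on $X$. It therefore suffices to fix immigrants for which $x'\in H$, so that $v\ne x$, and to show that $x'$ is bred with probability at least $cB^{-|I|}$.

By (R3), the parents are $x$, $v$, and at least two members of $Q$. With probability at least $c$, no child is mutated, the first two children $\alpha,\beta$ come from $x$ and $v$, and all other children come from pairs in $Q$. The second generation then consists of $x,v,\alpha,\beta\in G_l$ and members of $Q$. Hence $x,v,\alpha,\beta$ are all parents. The era continues because $x\ne v$ and $L_e\ge2$.

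With probability at least $c$, the first child of the third generation is unmutated and has genes of the form $(\alpha_i|t''|\beta_i)$. Its $i$th gene equals $x'_i$ if the orders and splice points are as follows.

| Case | $\alpha_i$ | $\beta_i$ | Condition |
|---|---|---|---|
| $i\notin I$ | $(x_i\vert t\vert v_i)$ | $(v_i\vert t'\vert x_i)$ | $t'\le t''\le t$ |
| $i\in I,\ s_i\le B/2$ | $(x_i\vert s_i\vert v_i)$ | $(x_i\vert t'\vert v_i)$ | $t'\le B/2\le t''$ |
| $i\in I,\ s_i>B/2$ | $(x_i\vert t\vert v_i)$ | $(x_i\vert s_i\vert v_i)$ | $t''\le B/2\le t$ |

The first row has probability at least $c$. Each other row prescribes one splice point exactly and has probability at least $c/B$. The choices for different genes are independent. □

To measure the cliffs near $\xi\in(0,1)$, let $\|\cdot\|$ denote the distance to the nearest integer, and put

$$S_k(\xi)=\sum_{m=0}^{k}\frac1{\max(\|2^m\xi\|,\,2^{m-k})}. \tag{3.2}$$

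When $[\xi-2^{-j},\xi+2^{-j}]\subset[0,1)$, let $s_j(\xi)$ be the largest level of a dyadic interval that contains it. Thus all points within $2^{-j}$ of $\xi$ share their first $s_j(\xi)$ bits, and $s_j(\xi)<j$.

**Theorem 3.1:** Let $e$ be regular, and let GA2 satisfy (2.2). For $1\le k\le B$,

$$E\,T(C4^{-k})\le CB\sum_{l=1}^q\sum_{i=1}^hS_k(z_i^l). \tag{3.3}$$

If, in addition, every $z^l$ is a chromosome, then for an integer constant $j_0$,

$$E\,T(0)\le CB\sum_{l,i}S_B(z_i^l)+CB^h\max_l\prod_{i=1}^h2^{\,B-s_{B-j_0}(z^l_i)}. \tag{3.4}$$

*Proof:* We combine the fitness-level method [14] with the usual estimate for coordinate descent. Put $\Delta(x)=e(x)-e_*$. Say that $x$ has *depth* $j$ if

$$4^{-j-1}<8\Delta(x)/a\le4^{-j},$$

and infinite depth if $\Delta(x)=0$. The depth of the best chromosome never decreases. Let $\theta=a/(8A\sqrt h)$. Choose positive integer constants $j_0,j_1$ with $\theta2^{j_0}\ge1$, $2^{-j_1}\le r_0$, and $a4^{-j_1}/8<\gamma$.

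The points of depth at least $j_1$ include a ball of constant radius about $z^1$. An immigrant therefore reaches this depth within $C$ eras in expectation.

Suppose now that the retained chromosome $x$ has depth $j$, where $j_1\le j\le k-j_0$. By (R2), it lies in some $G_l$. Write $z=z^l$. Strong convexity gives

$$|x-z|\le2^{-j-1},\qquad|\nabla e(x)|^2\ge2a\Delta(x).$$

Choose $i$ such that $g=\partial_ie(x)$ satisfies $g^2\ge2a\Delta(x)/h$. Consider the points obtained from $x$ by replacing $x_i$ with $x_i-tg/A$, for $1/2\le t\le1$. Since $|g|\le A|x-z|$, they lie within $2^{-j}$ of $z$, and hence in $G_l$. By the Lipschitz condition, each has excess error at most

$$\Delta(x)-\Big(t-\frac{t^2}2\Big)\frac{g^2}A\le\Big(1-\frac{3a}{4hA}\Big)\Delta(x). \tag{3.5}$$

These points form a segment of length $|g|/(2A)\ge\theta2^{-j}\ge2^{-B}$. It contains at least $\theta2^{B-j-1}$ chromosomes. In gene $i$, they share the first $s=s_j(z_i)$ bits with $x$, and $b\le s\le B-1$.

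Apply Proposition 3.2 with $I=\{i\}$ and $|X|=2^{B-s}$. The era achieves the reduction (3.5) with probability at least $c2^{s-j}/B$. A bounded number of such reductions increases the depth. The expected number of eras that begin at depth $j$ is therefore at most

$$CB\sum_{l,i}2^{\,j-s_j(z^l_i)}. \tag{3.6}$$

To sum over $j$, fix $\xi=z^l_i$ and group the depths by $m=s_j(\xi)+1$. By the maximality of $s_j(\xi)$, a multiple of $2^{-m}$ lies within $2^{-j}$ of $\xi$. Together with $j\le k$, this gives

$$\max(\|2^m\xi\|,2^{m-k})\le2^{m-j}.$$

Thus $2^{j-m}$ is at most the $m$th term of (3.2). The sum of $2^{j-s_j(\xi)}$ over the group is bounded by a geometric series, and so by four times that term.

It follows that the expected number of eras needed to exceed depth $k-j_0$ is bounded by the right side of (3.3). The excess error is then at most $C4^{-k}$. Whether an era is needed is known when it begins, so Proposition 3.1 converts eras to generations at the cost of a constant factor. This proves (3.3).

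For (3.4), take $k=B$ and $j=B-j_0$. Once the depth exceeds $j$, every retained chromosome is within $2^{-j}$ of some $z^l$. Apply Proposition 3.2 with $I=\{1,\dots,h\}$, $s_i=s_j(z_i^l)$, and $H=\{z^l\}$. Each era finds a minimizer with probability at least $cB^{-h}\prod_i2^{s_i-B}$, which gives the second term. □

Since $S_k<2^{k+1}$, the bound (3.3) is $O(B2^k)$ on every regular surface, whereas uniform random search needs order $2^{hk}$ trials. For typical minimizers, the bound is far smaller.

**Corollary 3.1:** Let GA2 satisfy (2.2), and let $e$ be given by (2.1), where $F$ is $C^2$ on a neighborhood of $[0,1]^h$. Consider two settings.

(a) *Noisy data.* The true parameter $x^*$ is arbitrary, and $y-F(x^*)$ has a density on $\mathbb R^d$. Let $\mathcal E$ be the event that every global minimizer of $e$ is an interior point at which the Jacobian $F'$ has rank $h$.

(b) *Noise-free data.* The Jacobian has rank $h$ almost everywhere, $x^*$ has a density on $[0,1]^h$, and $y=F(x^*)$. Let $\mathcal E$ be the sure event.

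In either setting, for every $\delta>0$ there is a $K$, independent of $B$ and $k$, such that

$$P\big(\mathcal E\text{ and }T(K4^{-k})>KBk\log k\big)\le\delta\qquad(B\ge K,\ 2\le k\le B). \tag{3.7}$$

(c) *Ideal matching.* Suppose in (b) that $F$ is also injective on $[0,1]^h$, and that the data are generated instead by $x^*$ truncated to $B$ bits. Then $e_*=0$, and for a suitable $K$,

$$P\big(T(0)>K(B^2\log B+B^h)\big)\le\delta\qquad(B\ge K). \tag{3.8}$$

*Proof:* We first show that two statements hold almost surely on $\mathcal E$: the global minimizers avoid any prescribed null set $Z$, and they are interior with nonsingular Hessian.

For (a), we use the focal point argument of [15, §6]. Cover the interior points of full rank by countably many open sets, on each of which the orthogonal complement of the range of $F'$ has a $C^1$ orthonormal basis $\nu_1,\dots,\nu_{d-h}$. On each set, put

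$$\Phi(z,t)=F(z)+\sum_it_i\nu_i(z).$$

A minimizer $z$ in the set satisfies $y=\Phi(z,t)$ for some $t$. The map $\Phi$ is $C^1$ between spaces of dimension $d$. Hence the image of $Z\times\mathbb R^{d-h}$ is null, and by Sard's theorem so is the set of critical values. Differentiating $F'^{\mathsf T}\nu_i=0$ shows that, when $y=\Phi(z,t)$,

$$F'^{\mathsf T}\partial_z\Phi=\tfrac d2\nabla^2e(z),\qquad F'^{\mathsf T}\partial_t\Phi=0.$$

A singular Hessian therefore makes $y$ a critical value. Both statements follow because $y$ has a density.

For (b), enlarge $Z$ to include the boundary of the cube and the points of deficient rank. Since $F$ is Lipschitz, $F(Z)$ has zero $h$-dimensional Hausdorff measure. Near each point of full rank, $F$ is bi-Lipschitz onto its image, so $F^{-1}(F(Z))$ is null. Almost surely, then, no solution of $F(z)=F(x^*)$ lies in $Z$. These solutions are the minimizers, and their Hessians $(2/d)F'^{\mathsf T}F'$ are nonsingular.

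Taking $Z$ to contain all points with a dyadic rational coordinate shows that $e$ is almost surely regular on $\mathcal E$. Outside an event of arbitrarily small probability, $q$ and the constants of Theorem 3.1 are bounded by a fixed number. List the minimizers lexicographically. Since $Z$ was arbitrary, each $z_i^l$ has an absolutely continuous law on the part of $\mathcal E$ where it is defined.

It remains to bound $S_k$, which we do by the truncation used for the St. Petersburg game [16]. If $\xi$ is uniform, each $\|2^m\xi\|$ is uniform on $[0,1/2]$. For $M\ge1$, the probability that some term of (3.2) exceeds $M(k+1)$ is at most $2/M$. Each term truncated at that value has mean at most $2+2\ln(M(k+1))$. Markov's inequality gives

$$\lim_{M\to\infty}\ \sup_{k\ge2}P\big(S_k(\xi)>Mk\log k\big)=0. \tag{3.9}$$

An absolutely continuous law gives uniformly small probability to sets of small length, so (3.9) holds for such laws too. Now (3.3) and Markov's inequality prove (3.7).

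For (c), the surfaces with truncated true parameter converge in $C^2$ to the surface in (b) as $B\to\infty$. Each has the truncated parameter as its only minimizer. For almost every $x^*$, they are therefore regular for all large $B$, with constants independent of $B$, and (3.4) applies.

Moving $\xi$ by at most $2^{-B}$ changes each term of $S_B(\xi)$ by at most a factor of two, so (3.9) controls the first term of (3.4). For the second, put $j=B-j_0$. If $s_j(z_i)<j-t$, then $x_i^*$ is within $2^{1-j}$ of a multiple of $2^{t-j}$. Such values of $x_i^*$ have total length at most $2^{2-t}$. The product in (3.4) is thus bounded in probability, and (3.8) follows. □

The one's complement code of [1] differs from ours by an inverted first bit and a shift of one quantum in the negative values. The inversion commutes with all the operators. The shift moves each minimizer by at most $2^{-B}$ per coordinate. The perturbation argument in (c) therefore gives Corollary 3.1 for that code as well.

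Some restriction on $P_m$ is necessary. On a regular surface, only boundedly many chromosomes have excess error $O(4^{-B})$. If $P_m\le1/2$, each child or immigrant equals a given chromosome with probability at most $(1-P_m)^{hB}$. A fixed $P_m$ thus forces exponential time.

We next show that the factor $\log k$ cannot be removed on the class of regular surfaces. The first step bounds the chance of crossing a cliff. Fix a window of $w=\lceil2\log_2B\rceil$ consecutive positions in the first gene. The bits of a chromosome in this window are called its *word*.

**Proposition 3.3:** Let $U,V$ be words that differ in each of their last $r$ positions, where $2\le r\le w$. Call an era *crossing* if both words occur in it. On any error surface, given the past, an era other than the first is crossing with probability at most

$$\pi_r=\begin{cases}C\,(2^{-r}/B+w^2/B^2)&\text{for GA2},\\[2pt] Ce^{-c\sqrt B}+(N\chi/\sqrt B)^r&\text{for GA1}.\end{cases} \tag{3.10}$$

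*Proof:* Consider GA2. An *incident* is a splice between two positions of the window, or the mutation of a bit in it. A child with no incident copies the word of a parent. A generation has an incident with probability at most $p=Cw/B$, and two or more with probability at most $p^2$. By Proposition 3.1, applied at the start of the era and again after its first incident, the era has two or more incidents with probability at most $Cp^2$.

Except with probability $Cw2^{-w}\le Cw/B^2$, no immigrant's word is within one bit of $U$ or $V$, and no splice of two immigrants' words equals $U$ or $V$.

Outside these exceptional events, the era creates at most one new word. If it is crossing, the retained chromosome has one of the two words, say $U$, and the single incident creates $V$. This incident cannot be a mutation, since $r\ge2$. So it is a splice, with some number $i$ of window positions after the splice point.

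The tail cannot come from $U$, whose last bit is wrong, so it comes from an immigrant's word. The front must then come from $U$, which forces $i\ge r$. Some immigrant agrees with $V$ in the last $i$ positions with probability at most $N2^{-i}$. Given the immigrants, this splice point is drawn during the era with probability at most $C/B$. Summing over $i\ge r$ proves the first bound.

In GA1, all chromosomes of the era descend from copies of one chromosome. Each of the $r$ positions must therefore be mutated at some time in the era. The probability that this happens in the first $\lfloor\sqrt B\rfloor$ generations is at most $(N\sqrt B\,P_m)^r$. Proposition 3.1 bounds the probability of a longer era. □

The second step constructs surfaces that reveal the digits of their minimizer only at close range, following the idea of the resisting oracles of Nemirovski and Yudin [17]. For digit vectors $\tau_j\in\{-1,0,1,2\}^h$, $j\ge3$, put

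$$\bar z_2=(\tfrac18,\dots,\tfrac18),\qquad\bar z_j=\bar z_{j-1}+4^{-j}\tau_j,\qquad z=\lim_j\bar z_j.$$

If the digits are independent and uniform, then $z$ is uniform on $[5/48,1/6]^h$. Given $\tau_3,\dots,\tau_j$, it is uniform on $\bar z_j+4^{-j}[-1/3,2/3]^h$. For a constant $\kappa\ge2\sqrt h$, let $W_j$ be the closed ball of radius $2\kappa4^{-j}$ about $\bar z_j$. These balls decrease to $\{z\}$, and $W_j$ lies within $3\kappa4^{-j}$ of $z$.

**Proposition 3.4:** For a suitable $\kappa$, each digit sequence has a surface $e$ such that

$$\tfrac12|x-z|^2\le e(x)\le\tfrac32|x-z|^2 \tag{3.11}$$

and such that, for each $j$, the values of $e$ outside $W_j$ depend only on $\tau_3,\dots,\tau_j$. These surfaces are regular with common constants.

*Proof:* Fix a smooth function $\psi$ that equals $1$ on $|x|\le1$ and $0$ on $|x|\ge2$. Put $p_j(x)=|x-\bar z_j|^2$ and $\psi_j(x)=\psi(4^j(x-\bar z_j)/\kappa)$, and define

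$$e=p_2+\sum_{j\ge2}\psi_j\,(p_{j+1}-p_j).$$

Terms of index at least $j$ vanish outside $W_j$, which proves the statement about dependence. Since $\psi_j=1$ on $W_{j+1}$,

$$e=p_j+\psi_j(p_{j+1}-p_j)\quad\text{on }W_j\setminus W_{j+1}.$$

The function $p_{j+1}-p_j$ is affine. Its gradient is $O(4^{-j})$, and its size on $W_j$ is $O(\kappa16^{-j})$, with implied constants depending only on $h$. Hence $\nabla^2e$ differs from twice the identity by $O(1/\kappa)$ away from $z$. For large $\kappa$, its eigenvalues lie in $[1,3]$.

Also $e(z)=0$, and $e$ and $\nabla e$ tend to zero at $z$. Thus $e$ is $1$-strongly convex with a $3$-Lipschitz gradient, which gives (3.11). Regularity holds with $G_1=[0,1/4)^h$, $Q=[3/4,1)^h$, $r_0=1/16$, and $\gamma=r_0^2/2$. □

**Theorem 3.2:** Assume (2.2), and let $e$ be the surface of Proposition 3.4 with independent uniform digits. With probability tending to one as $B\to\infty$,

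$$T(2^{-B})\ge cB^2\log B\ \text{ for GA2},\qquad T(2^{-B})\ge \exp(c\log^2B)\ \text{ for GA1}. \tag{3.12}$$

*Proof:* For $j\le B/4$, let $\sigma_j$ be the first generation with a chromosome in $W_j$. By (3.11), $T(2^{-B})\ge\sigma_j$.

Let $\mathcal F_j$ be generated by $\tau_3,\dots,\tau_j$ and by the run up to the creation of generation $\sigma_j$, before that generation is ranked. All errors used so far are values of $e$ outside $W_j$. Hence the digits after $\tau_j$ are independent of $\mathcal F_j$.

Put $\Lambda=\lfloor B^{1/8}\rfloor$. Fix integers $J$ and $\lambda$ with $B/8\le J\le B/4-3\Lambda$ and $B^{1/8}\le4^\lambda\le B^{1/4}$. Choose integer constants $K_0,u$ with $2^{K_0}>7\kappa$ and $3\kappa4^{-u}<1/12$. Put $r=2\lambda-K_0$ and $t=\lfloor1/(16\pi_r)\rfloor$. We claim that

$$P\big(\sigma_{J+3\Lambda}-\sigma_J\ge t\mid\mathcal F_J\big)\ge\tfrac3{64}\Lambda4^{-\lambda}. \tag{3.13}$$

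All probabilities in Steps 1–3 are conditional on $\mathcal F_J$.

*Step 1: A cliff occurs.* For $J+\Lambda<m\le J+2\Lambda$, let $A_m$ be the event that the first coordinate of $\tau_m$ is nonzero and those of $\tau_{m+1},\dots,\tau_{m+\lambda}$ are zero. Any two of these events are disjoint or independent. Their probabilities sum to $\mu=\frac34\Lambda4^{-\lambda}\le1$. By Bonferroni's inequality, one of them occurs with probability at least $\mu-\mu^2/2\ge\mu/2$.

Condition further on $A_m$ being the first that occurs, and put $j=m+\lambda$. This condition involves only $\tau_{J+\Lambda+1},\dots,\tau_j$. The first coordinate $\zeta$ of $\bar z_j$ is a multiple of $2^{-2m}$.

Put $n=2j-K_0$, and take the window that ends at position $n$. First genes in $[\zeta-2^{-n},\zeta)$ have one word, and those in $[\zeta,\zeta+2^{-n})$ have another. The two words differ in positions $2m+1,\dots,n$, which are their last $r$ positions.

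Every chromosome in $W_j$ has one of these words. So does the best chromosome of every generation from $\sigma_j$ on, because (3.11) places it within $(3\sqrt3+1)\kappa4^{-j}<2^{-n}$ of $\bar z_j$.

*Step 2: The cliff must be crossed.* Let $x$ be the first listed chromosome of generation $\sigma_j$ that lies in $W_j$. Let $E_1$ be the event that the first coordinate of $\tau_{j+1}$ is $1$ if $x_1<\zeta$, and $-1$ otherwise. Since $x$ is $\mathcal F_j$-measurable, $E_1$ has probability $1/4$.

On $E_1$, the first coordinate of $z$ lies on the other side of $\zeta$ from $x_1$, at distance at least $4^{-j}/12$ from $\zeta$. By the choice of $u$, all chromosomes in $W_{j+u}$ have the word opposite to that of $x$.

Starting with the era that contains $\sigma_j$, take the first era in which this opposite word occurs. That era also contains the word of $x$: it either contains $x$ itself or inherits that word in the best chromosome of the preceding era. So it is crossing, and it begins no later than $\sigma_{j+u}\le\sigma_{J+3\Lambda}$.

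*Step 3: Crossing takes time.* Let $E_0$ be the event that $\sigma_J$ and $\sigma_{J+\Lambda}$ lie in the same era. It is $\mathcal F_{J+\Lambda}$-measurable, so the conditioning in Step 1 does not change its probability, and we may estimate it without that conditioning.

Put $t_0=\lfloor\sqrt\Lambda\rfloor$. On $E_0$, either the era lasts at least $t_0$ generations after $\sigma_J$, or $\sigma_{i+t_0}=\sigma_i$ for some $i\in\{J,J+t_0,\dots,J+(t_0-1)t_0\}$. This equality requires $z$ to be within $3\kappa4^{-i-t_0}$ of one of $N$ points that are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the first coordinate of $z$ is uniform on an interval of length $4^{-i}$. With Proposition 3.1, for large $B$,

$$P(E_0)\le Ce^{-ct_0}+6N\kappa t_04^{-t_0}\le1/16.$$

Let $E_2$ be the event that one of the first $t$ eras beginning after $\sigma_J$ is crossing. Proposition 3.3, applied with all digits fixed, gives $P(E_2)\le t\pi_r\le1/16$.

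On $E_1\setminus(E_0\cup E_2)$, the crossing era of Step 2 begins after $\sigma_J$ and is not among the first $t$ eras that do so. Hence $\sigma_{J+3\Lambda}-\sigma_J\ge t$ with conditional probability at least $1/8$. Multiplying by $\mu/2$ proves (3.13).

*Step 4: Summation.* The range $[B/8,B/4]$ contains at least $B/(25\Lambda)$ consecutive blocks $(J,J+3\Lambda]$.

For GA2, (3.10) gives $t\ge c_1B4^\lambda$ for a constant $c_1\le1$. Put

$$Y_J=\min(\sigma_{J+3\Lambda}-\sigma_J,\ B^{5/4}).$$

This variable is $\mathcal F_{J+3\Lambda}$-measurable. There are at least $c\log B$ admissible values of $\lambda$, so (3.13) yields

$$E(Y_J\mid\mathcal F_J)\ge\sum_\lambda\tfrac34c_1B4^\lambda\cdot\tfrac3{64}\Lambda4^{-\lambda}\ge cB\Lambda\log B.$$

These conditional means sum to at least $cB^2\log B$. By Azuma's inequality, $\sum_JY_J$ falls short of their sum by more than $B^2$ with probability at most $\exp(-\sqrt B/2)$. This proves the first bound.

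For GA1, take the largest admissible $\lambda$. Then $r\ge c\log B$, and (3.10) gives $t\ge \exp(c\log^2B)$. By (3.13), each block lasts at least $t$ generations with conditional probability at least $c\Lambda B^{-1/4}$. The probability that none does is at most $\exp(-cB^{3/4})$. □

On these surfaces, (3.3) and (3.9) give the matching upper bound for GA2. Its running time $T(2^{-B})$ therefore has exact order $B^2\log B$ in probability.

## IV. Examples

This section checks the hypotheses for models of the three kinds considered in [1]. The data are noise free, and GA2 satisfies (2.2).

*Example 4.1 (IIR Filters):* Consider

$$y(n)=a_1y(n-1)+a_2y(n-2)+b_1u(n-1)+b_2u(n-2),$$

started at rest with $u(0)\ne0$ and observed for $n=1,\dots,d$, where $d\ge4$. The outputs determine the impulse response $g_1,\dots,g_4$ through an invertible triangular system, and

$$g_1=b_1,\quad g_2=b_2+a_1g_1,\quad g_3=a_1g_2+a_2g_1,\quad g_4=a_1g_3+a_2g_2.$$

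Where $g_2^2\ne g_1g_3$, these equations determine the parameters uniquely and smoothly. At the values $(-0.3,\,0.4,\,1.25,\,-2.5)$ used in [1], we have $g_2^2-g_1g_3=6.5625$. The minimizer is thus unique and has nonsingular Hessian.

With search range $[-3,3]$ for each parameter, the rescaled minimizer is $(9/20,\,17/30,\,17/24,\,1/12)$. Each coordinate $\xi$ satisfies $\|2^m\xi\|\ge1/30$ for all $m$, so $S_k(\xi)\le30(k+1)$. By Theorem 3.1, the error is $O(4^{-k})$ after $O(Bk)$ generations in expectation, although ideal matching fails for every $B$. □

*Example 4.2 (Neural Networks):* Over a finite window, the outputs of a feedforward or recurrent logistic network are analytic in the weights and biases. Suppose that the Jacobian has rank $h$ at one point. Then some $h\times h$ minor is a nonzero analytic function, so the rank is $h$ almost everywhere and Corollary 3.1(b) applies. Local minima are allowed, as are the multiple global minimizers obtained by permuting hidden units. □

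*Example 4.3 (Modulated Sinusoidal Signals):* Sample $\sin(\omega_ct+I\sin\omega_mt)$ at $t=1,\dots,d$, where $d\ge3$. At $(\omega_c,I,\omega_m)=(0,1,\pi/2)$, the first three rows of the Jacobian are nonzero multiples of $(1,1,0)$, $(2,0,-2)$, and $(3,-1,0)$, which are independent. By analyticity, Corollary 3.1(b) applies on every parameter box. □

## V. Concluding Remarks

With extinction and immigration, ordinary one-point crossover searches at every scale. For $P_m=O(1/B)$ and generic smooth problems of full rank, this replaces the exponential guarantee of [1] by $O(B^2\log B)$ generations to reach the quantization level. The logarithmic factor is the cost of the Hamming cliffs.

The results concern the dependence on precision. The constants have not been optimized, and those given by the proofs grow exponentially with $h$ and $N$. Unlike the theorem of [1], ours needs regularity, so it does not cover models with a continuum of global minimizers. The lower bounds are proved for a constructed family of regular surfaces, not for each individual filter. Whether the term $B^h$ in (3.8) is necessary remains open.

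## References

[1] L. Yao and W. A. Sethares, "Nonlinear parameter estimation via the genetic algorithm," *IEEE Trans. Signal Processing*, vol. 42, pp. 927–935, 1994.

[2] G. Rudolph, "Convergence analysis of canonical genetic algorithms," *IEEE Trans. Neural Networks*, vol. 5, pp. 96–101, 1994.

[3] J. Suzuki, "A Markov chain analysis on simple genetic algorithms," *IEEE Trans. Syst. Man Cybern.*, vol. 25, pp. 655–659, 1995.

[4] H. Aytug and G. J. Koehler, "Stopping criteria for finite length genetic algorithms," *INFORMS J. Comput.*, vol. 8, pp. 183–191, 1996.

[5] D. Greenhalgh and S. Marshall, "Convergence criteria for genetic algorithms," *SIAM J. Comput.*, vol. 30, pp. 269–282, 2000.

[6] R. Cerf, "The quasispecies regime for the simple genetic algorithm with ranking selection," arXiv:1403.5427.

[7] D. Corus, D.-C. Dang, A. V. Eremeev, and P. K. Lehre, "Level-based analysis of genetic algorithms and other search processes," *IEEE Trans. Evol. Comput.*, vol. 22, pp. 707–719, 2018.

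[8] M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel, "Precision, local search and unimodal functions," *Algorithmica*, vol. 59, pp. 301–322, 2011.

[9] B. Doerr, C. Doerr, and T. Kötzing, "The right mutation strength for multi-valued decision variables," arXiv:1604.03277.

[10] P. L. Bartlett, V. Gabillon, and M. Valko, "A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption," arXiv:1810.00997.

[11] K. Krishnakumar, "Micro-genetic algorithms for stationary and non-stationary function optimization," in *Proc. SPIE*, vol. 1196, 1989, pp. 289–296.

[12] T. Jones, "Crossover, macromutation, and population-based search," in *Proc. 6th Int. Conf. Genetic Algorithms*, 1995, pp. 73–80.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, pp. 385–463, 2004.

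[14] I. Wegener, "Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions," in *Evolutionary Optimization*. Boston: Kluwer, 2002.

[15] J. Milnor, *Morse Theory*. Princeton, NJ: Princeton Univ. Press, 1963.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 1, 3rd ed. New York: Wiley, 1968.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.
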